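# Longitudinal Causal Bounds under Arbitrary Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The longitudinal causal bounds of Cornish, Taufiq, Doucet and Holmes control the mean outcome of a fixed action sequence, given that its counterfactual trajectory lies in a product set, under arbitrary unmeasured confounding. We obtain the best possible bounds for every policy, randomised or history-dependent, and for conditioning on every measurable statistic of the counterfactual trajectory. The bounds have a closed form, governed by the density of the observed law of the statistic with respect to an identified measure that need not be σ-finite. The earlier theorem is a special case. The same formula proves the authors' conjecture on continuous trajectories, and shows that informative bounds can nevertheless exist given continuous post-treatment statistics. We also treat outcome restrictions that depend on the whole trajectory, which tightens the bounds used to falsify digital twins. Finally, we determine the exact identified set of the regression function given the trajectory. This set can be informative even when every pointwise bound is trivial.

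## 1 Introduction

### 1.1 Motivation

Causal predictions are often compared with data collected by agents who knew more than they recorded. Such comparisons require bounds that hold whatever the confounding. We build on the main result of Chapter 4 of Taufiq (2025), namely Theorem 4.4.1, which is joint work and also appears as Theorem 6 of Cornish et al. (2026).

That result fixes actions $a=a_{1:T}$ and a product set $B_{0:T}=B_0\times\dots\times B_T$. It supposes that the counterfactual trajectory $X_{0:T}(a)$ lies in $B_{0:T}$ with positive probability, and that the outcome $Y(a)$ then lies between constants $y_{\rm lo}$ and $y_{\rm up}$. Let $N$ be the number of initial steps for which the observed actions agree with $a$. Let $Y_{\rm lo}$ and $Y_{\rm up}$ equal the observed outcome if $N=T$, and equal $y_{\rm lo}$ and $y_{\rm up}$ otherwise. Then

$$
\mathbb E[Y_{\rm lo}\mid X_{0:N}(A_{1:N})\in B_{0:N}]\le \mathbb E[Y(a)\mid X_{0:T}(a)\in B_{0:T}]\le \mathbb E[Y_{\rm up}\mid X_{0:N}(A_{1:N})\in B_{0:N}]. \tag{1}
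$$

Many natural questions fall outside (1). A treatment may respond to the patient's state. An event such as "blood pressure fell" is not a product set, and a risk score may be continuous.

Theorem 4.4.2 of Taufiq (2025) shows that there are limits to any extension. When $X_0$ is constant, conditioning on the value of a continuous trajectory admits only trivial bounds. The same is conjectured there for general $X_0$. This leaves open which statistics admit informative bounds, and what the best bounds are.

### 1.2 Contribution

We answer both questions without further causal assumptions.

Theorem 1 gives the optimal bounds in closed form for every policy and every conditioning statistic. Theorem 2 evaluates them for the full trajectory, and Corollary 3 deduces the conjecture. Theorem 4 characterises all valid bounds when the outcome range depends arbitrarily on the trajectory. It can be strictly tighter than (1) for the hypotheses to which (1) was applied. Theorem 6 gives the identified set of the entire regression function. Proposition 8 gives a finite-sample falsification test that rejects whenever the earlier Hoeffding test does.

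### 1.3 Related work

Worst-case bounds originate with Robins (1989) and Manski (1990). Horowitz and Manski (1998) treat conditioning on an event when outcomes and regressors are jointly missing, and our weight $r$ generalises their effective response probability. Zhang and Bareinboim (2019) bound longitudinal transition probabilities. Unconditional bounds for deterministic dynamic regimes are standard (Honavar et al., 2026, Section 4.3). Alvarez and Ferrando (2026) obtain sharp regime values for finite state spaces when confounding lasts one step, and Tan (2023) studies longitudinal models that limit its strength.

Minimising over the completions of each record is the basic device of the random set approach (Beresteanu et al., 2011). Fankhauser and Peled (2026) use an Aumann expectation to characterise parameters defined by conditional moment restrictions with incompletely observed covariates. Theorem 6 answers a related longitudinal question by an explicit recursion.

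Several of our tools are classical. Recursion (4) is worst-case dynamic programming (Iyengar, 2005), and recursion (9) has the form of a Snell envelope. Proposition 5 linearises a ratio as in Dinkelbach (1967). Lemma A.3 is a signed version of the refinement argument that turns hitting probabilities into expected counts, familiar from Korolyuk's theorem (Daley and Vere-Jones, 2008) and from multiplicity functions (Federer, 1969). To our knowledge, it has not been used before to characterise conditional causal bounds.

## 2 Causal formulation

### 2.1 The real-world process

We use the potential outcomes model of Robins (1986). The observation spaces $\mathcal X_0,\dots,\mathcal X_T$ are nonempty standard Borel spaces, and the action spaces $\mathcal A_1,\dots,\mathcal A_T$ are finite. A *model* is a joint law of $X_0$, potential observations $X_t(a_{1:t})\in\mathcal X_t$, real potential outcomes $Y(a_{1:T})$, and behavioural actions $A_{1:T}$. Write

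$$H_t(a_{1:t})=(X_0,a_1,X_1(a_1),\dots,a_t,X_t(a_{1:t}))\in\mathcal H_t .$$

We observe $O=(H_T,Y)$, where $H_t=H_t(A_{1:t})$ and $Y=Y(A_{1:T})$. For a history $h$, we denote its entries by $x_t,a_t$ and its prefixes by $h_t$. All sets and functions are Borel unless stated otherwise.

### 2.2 Policies and conditioning statistics

A *policy* is a sequence of kernels $\pi_t(a_t\mid h_{t-1})$. Put $w(h_t)=\prod_{s=1}^t\pi_s(a_s\mid h_{s-1})$. Running $\pi$ with independent randomisation produces a history $H^\pi$ and an outcome $Y^\pi$, with

$$\mathbb E\,\psi(H^\pi,Y^\pi)=\mathbb E\sum_{a\in\mathcal A_{1:T}}w(H_T(a))\,\psi(H_T(a),Y(a)) \tag{2}$$

for bounded $\psi$. A *statistic* is a map $\phi$ from $\mathcal H_T$ to a standard Borel space $\mathcal Z$. We write $Z^\pi=\phi(H^\pi)$, $Z=\phi(H_T)$ and $W=w(H_T)$. Our target is $\mathbb E[Y^\pi\mid Z^\pi]$.

We assume known bounded *envelopes* $y_{\rm lo}\le y_{\rm up}$ on $\mathcal H_T$ such that

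$$y_{\rm lo}(H^\pi)\le Y^\pi\le y_{\rm up}(H^\pi)\quad\text{almost surely.} \tag{3}$$

If the envelopes depend on $h$ only through $\phi(h)$, boundedness is no restriction. One can divide the outcome by $1+|y_{\rm lo}|+|y_{\rm up}|$, reading conditional means through regular conditional distributions.

Placing the outcome at the last timestep is also no restriction. Any model for truncated data extends to a model for longer records: draw the later recorded values from their conditional law given the truncated record, and set the later unrecorded values to constants.

### 2.3 Permissible bounds

A model is *compatible* if it gives $O$ its observed law and satisfies (3). Following Taufiq (2025), we call $g:\mathcal Z\to[-\infty,\infty]$ a *permissible lower bound* if, in every compatible model,

$$g(Z^\pi)\le\mathbb E[Y^\pi\mid Z^\pi]\quad\text{almost surely.}$$

Permissible upper bounds are defined symmetrically. Each statement about lower bounds gives one about upper bounds on negating the outcome.

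## 3 Longitudinal causal bounds

### 3.1 Statement of result

For bounded $F:\mathcal H_T\to\mathbb R$, define

$$
\begin{aligned}
v_T&=F,\qquad v_{t-1}(h)=\sum_{a\in\mathcal A_t}\pi_t(a\mid h)\inf_{x\in\mathcal X_t}v_t(h,a,x),\\
D[F]&=\sum_{t=1}^T w(H_{t-1})\sum_{a\ne A_t}\pi_t(a\mid H_{t-1})\inf_{x\in\mathcal X_t}v_t(H_{t-1},a,x).
\end{aligned} \tag{4}
$$

The observable quantity $D[F]$ is the least contribution that the unobserved action sequences can make to the mean of $F(H^\pi)$. Thus $U(C)=-D[-\mathbf 1_C\circ\phi]$ is the most probability that they can place on $\{Z^\pi\in C\}$. Define two measures on $\mathcal Z$ by

$$\mu(C)=\mathbb E[W\mathbf 1_C(Z)],\qquad M(C)=\mu(C)+\mathbb E\sum_{z\in C}U(\{z\}). \tag{5}$$

The sum runs over every point of $C$, so $M$ need not be σ-finite. Appendix A establishes the required measurability. It also shows that, up to $M$-null sets, there is a largest function $r:\mathcal Z\to[0,1]$ satisfying

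$$\int_C r\,dM\le\mu(C)\quad\text{for all }C.$$

If $M$ is σ-finite, then $r=d\mu/dM$.

**Theorem 1.** *Let $\pi$ be any policy and $\phi$ any statistic. Suppose the envelopes are functions of $z=\phi(h)$. Let $m$ be a density of $C\mapsto\mathbb E[WY\mathbf 1_C(Z)]$ with respect to $\mu$, chosen so that $y_{\rm lo}\le m\le y_{\rm up}$. Put*

$$g_{\rm lo}=rm+(1-r)y_{\rm lo},\qquad g_{\rm up}=rm+(1-r)y_{\rm up}.$$

1. *In every compatible model, $g_{\rm lo}(Z^\pi)\le\mathbb E[Y^\pi\mid Z^\pi]\le g_{\rm up}(Z^\pi)$ almost surely.*
2. *A function $g$ is a permissible lower bound if and only if $g\le g_{\rm lo}$ $M$-almost everywhere. It is a permissible upper bound if and only if $g\ge g_{\rm up}$ $M$-almost everywhere.*
3. *$M(C)=0$ if and only if $\mathbb P(Z^\pi\in C)=0$ in every compatible model.*

(See Appendix C for a proof.) By parts 2 and 3, no permissible bound improves on these with positive probability in any compatible model.

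**Intuition.** Suppose $\pi$ is deterministic, and let $R$ be the set of values of $Z^\pi$ that a record leaves possible. Then $M(C)=\mathbb E\,\#(R\cap C)$. Informally, $r(z)$ is the fraction of units that followed $\pi$ among all units that could have produced $z$. The others may all have produced $z$ together with the worst outcome.

To recover (1), let $\pi$ play $a$, let $\phi$ be the indicator of $\{x_{0:T}\in B_{0:T}\}$, and multiply the outcome and its envelopes by this indicator. Then $1\in R$ exactly when $X_{0:N}(A_{1:N})\in B_{0:N}$. Hence

$$r(1)=\mathbb P(N=T\mid X_{0:N}(A_{1:N})\in B_{0:N}),$$

and $g_{\rm lo}(1)$ and $g_{\rm up}(1)$ are the two sides of (1).

### 3.2 Informativeness

The width of the optimal bounds is

$$g_{\rm up}-g_{\rm lo}=(1-r)(y_{\rm up}-y_{\rm lo}).$$

They therefore improve on a nondegenerate envelope exactly where $r>0$. Section 5 gives a continuous post-treatment statistic for which $r>0$ everywhere.

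For the full trajectory, $r$ is explicit. Fix versions $e_t(a\mid h_{t-1})$ of the conditional law of $A_t$ given $H_{t-1}$, and $K_t(dx\mid h_{t-1},a)$ of the conditional law of $X_t(A_{1:t})$ given $(H_{t-1},A_t)$. For $h\in\mathcal H_T$, put

$$e_t(h)=e_t(a_t\mid h_{t-1}),\qquad \tau_t(h)=\prod_{s=t}^T e_s(h)\,K_s(\{x_s\}\mid h_{s-1},a_s).$$

We use the conventions $0/0=0\cdot\infty=0$ and $c/0=\infty$ for $c>0$.

**Theorem 2.** *If $\phi$ is the identity, then for every policy and every observational law,*

$$r(h)=\left(1+\sum_{t=1}^T\frac{1-e_t(h)}{\tau_t(h)}\right)^{-1}\quad\text{for $M$-almost all }h. \tag{6}$$

(See Appendix D for a proof.) So $r(h)>0$ precisely when, at each time at which the agent might have departed from $h$, the remainder of $h$ is an atom of the conditional observational law. This settles the conjecture following Theorem 4.4.2 of Taufiq (2025).

**Corollary 3.** *Let $\pi$ play $a_{1:T}$, let $\phi$ be the identity, and let $X_0$ have any law. Suppose $\mathbb P(A_1\ne a_1\mid X_0)>0$ almost surely. Suppose also that, for some $s\ge1$, the conditional law of $X_s(A_{1:s})$ given $X_0$ is almost surely atomless. Then, almost surely in every compatible model, each permissible lower bound is at most $y_{\rm lo}$ at $H^\pi$, and each permissible upper bound is at least $y_{\rm up}$ at $H^\pi$.*

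The order of quantifiers matters. It is not enough that $\mathbb P(X_s(A_{1:s})=x\mid X_0)=0$ almost surely for each fixed $x$. For example, take $T=1$, $X_0$ uniform, $A_1$ an independent fair coin, and $X_1(A_1)=X_0$. The weaker condition holds, but (6) gives $r=1/2$ on $\{x_1=x_0\}$.

### 3.3 Optimality under general envelopes

The envelopes may carry information that the statistic does not. The main example is a known outcome function $Y(a)=f(H_T(a))$, for which $y_{\rm lo}=y_{\rm up}=f$. For $q\in\mathbb R$, define

$$
\begin{aligned}
L_q(C)&=W\mathbf 1_C(Z)(Y-q)+D\big[(\mathbf 1_C\circ\phi)(y_{\rm lo}-q)\big],\\
\Lambda_q(C)&=\mathbb E\sum_{z\in C}L_q(\{z\})\in[-\infty,\infty).
\end{aligned} \tag{7}
$$

Both are determined by the data. Call $S$ *$q$-positive* if $\Lambda_q(C)\ge0$ for every $C\subseteq S$.

**Theorem 4.** *For any policy, statistic and envelopes, $g$ is a permissible lower bound if and only if $\{g>q\}$ is $q$-positive for every $q\in\mathbb R$.*

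*Moreover, let $\lambda$ be any probability measure on $\mathcal Z$. For each rational $q$ there is a $q$-positive set $S_q$ of maximal $\lambda$-measure. The function $g^\lambda(z)=\sup\{q\in\mathbb Q:z\in S_q\}$ is permissible, and every permissible lower bound is at most $g^\lambda$ $\lambda$-almost everywhere.*

For a single event, the best bound solves a scalar problem.

**Proposition 5.** *Suppose $M(C)>0$. Let $Q_{\rm lo}(C)$ be the infimum of $\mathbb E[Y^\pi\mid Z^\pi\in C]$ over compatible models with $\mathbb P(Z^\pi\in C)>0$. Then*

$$Q_{\rm lo}(C)=\max\{q:\mathbb E L_q(C)\ge0\}.$$

(See Appendix B for both proofs.) For a known outcome function this can strictly improve (1), as Section 5 shows. The sharpness result of Taufiq (2025, Proposition 4.4.2) is not contradicted, because its extremal model need not preserve the identity $Y(a)=f(H_T(a))$.

### 3.4 Simultaneous bounds

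The worst cases at different trajectories compete for the same unobserved units, so they usually cannot all occur in one model. We now determine which regression functions can occur.

Let $\phi$ be the identity, so that $m(H_T)=\mathbb E[Y\mid H_T]$ on $\{W>0\}$. For a candidate $g$ with $y_{\rm lo}\le g\le y_{\rm up}$, define

$$\kappa_g=\mathbf 1\{w>0\}\left(\frac{(m-g)_+}{g-y_{\rm lo}}+\frac{(g-m)_+}{y_{\rm up}-g}\right), \tag{8}$$

$$V_T=1+\kappa_g,\qquad V_{t-1}(h)=\max\Big\{1,\ \max_{a\in\mathcal A_t}e_t(a\mid h)\int V_t(h,a,x)\,K_t(dx\mid h,a)\Big\}. \tag{9}$$

**Theorem 6.** *There is a compatible model with $\mathbb E[Y^\pi\mid H^\pi]=g(H^\pi)$ almost surely if and only if $V_0(X_0)=1$ almost surely.*

(See Appendix E for a proof.) If $\pi$ gives every action positive probability, this describes the regression functions of all action sequences jointly.

**Intuition.** Moving the mean at $h$ from $m(h)$ to $g(h)$ takes at least $\kappa_g(h)$ units of unobserved mass per unit of observed mass. Recursion (9) checks whether enough units depart early enough to supply it.

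Under smoothness, this yields sharp bounds at a single point, even in the setting of Corollary 3.

**Corollary 7.** *Let $y_{\rm lo}=0$ and $y_{\rm up}=1$. Suppose $m$ is $\ell$-Lipschitz for a measurable metric $d$ on $\mathcal H_T$. Fix $h^*$ and $0\le q\le m(h^*)$. Some compatible model has an $\ell$-Lipschitz regression function $g:\mathcal H_T\to[0,1]$ with $g(h^*)=q$ if and only if*

$$g_q=\min\{m,\ q+\ell\,d(\cdot,h^*)\}$$

*satisfies the condition of Theorem 6.*

## 4 Falsification methodology

### 4.1 Hypotheses derived from the bounds

A digital twin, initialised with the real $X_0$, is *interventionally correct* if it reproduces the law of $H_T(a)$ for every $a$. By (2), its output $\widehat H^\pi$ under any policy then has the law of $H^\pi$.

Fix $\pi$, $\phi$, $C$ and an outcome function $f:\mathcal H_T\to[0,1]$, and take $y_{\rm lo}=y_{\rm up}=f$. If the twin reaches $C$ with positive probability, correctness implies

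$$\widehat Q:=\mathbb E[f(\widehat H^\pi)\mid\phi(\widehat H^\pi)\in C]\ge Q_{\rm lo}(C).$$

### 4.2 Exact testing procedure

Take an i.i.d. sample of records and an i.i.d. sample of twin runs, and put $c_k=\sqrt{\log(2/\alpha)/(2k)}$.

1. Retain the $n$ records with $W\mathbf 1_C(Z)+U(C)>0$. Let $\bar L_q$ be their average of $L_q(C)$.
2. Retain the $\hat n$ runs with $\phi(\widehat H^\pi)\in C$. Let $\hat q$ be their average of $f$, plus $c_{\hat n}$.
3. Reject if $n,\hat n\ge1$ and $\bar L_{\hat q}>c_n$.

**Proposition 8.** *A correct twin is rejected with probability at most $\alpha$. If $\mu(C)>0$ and $\widehat Q<Q_{\rm lo}(C)$, the rejection probability tends to one as both sample sizes grow. For a fixed action sequence and a product event, this test rejects whenever the lower-bound Hoeffding test of Taufiq (2025, Section 4.5.2) with outcome range $[0,1]$ does.*

(See Appendix F for a proof.)

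## 5 Case studies

In each example the policy plays a fixed action sequence $a$.

**A strict improvement of (1).** Let $T=2$ with binary observations. The first action is always $a_1$, and $X_1(a_1)$ is a fair bit. Independently, $A_2=a_2$ with probability $1/2$, and the second observation is then always $1$. Take $f=x_1$ and condition on $\{x_2=1\}$. Inequality (1) gives $[1/4,3/4]$. For $q\in[0,1]$,

$$\mathbb EL_q(C)=\tfrac12\left(\tfrac12-q\right)-\tfrac14q .$$

Proposition 5 and symmetry give the sharp interval $[1/3,2/3]$.

**A continuous post-treatment statistic.** Let $T=1$. Let $X_0$, $A_1$ and $X_1(A_1)$ be independent, with both observations standard normal and $\mathbb P(A_1=a)=0.9$. The recorded outcome is $\mathbf 1\{X_1(A_1)>0\}$, but we assume only that $Y(a)\in[0,1]$. Take $\phi=x_0+\mathbf 1\{x_1>0\}$.

When $A_1\ne a$ we have $R=\{X_0,X_0+1\}$. Let $\varphi$ be the standard normal density and put $b(z)=\varphi(z)+\varphi(z-1)$. Then $\mu$ and $M$ have densities $0.45\,b$ and $0.55\,b$, so $r=9/11$ and

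$$g_{\rm lo}(z)=\frac9{11}\,\frac{\varphi(z-1)}{b(z)},\qquad g_{\rm up}(z)=g_{\rm lo}(z)+\frac2{11}.$$

By part 3 of Theorem 1, $Z^\pi$ has a density in every compatible model.

**A fully continuous trajectory.** Let $T=1$, let $X_0$ be constant, and let $\mathbb P(A_1=a)=0.9$. Let $X_1(A_1)$ be uniform on $[-1,1]$ independently of $A_1$, with $m=1/2$ and envelopes $0$ and $1$. Corollary 3 leaves only the bounds $[0,1]$.

Now suppose the regression function is 1-Lipschitz. By Corollary 7, its value at $x_1=0$ can equal $q\le1/2$ exactly when

$$\int_q^{1/2}\Big(\frac1{2u}-1\Big)du\le\frac19,\qquad\text{that is,}\qquad 2q-\log(2q)\le\frac{11}9 .$$

By symmetry, the sharp interval is approximately $[0.236,0.764]$.

## 6 Discussion

Both (1) and the impossibility of conditioning on continuous trajectories are evaluations of a single weight $r$. This weight compares the observed mass at a value with the mass of all records that could have produced it. Continuity of the statistic does not by itself rule out informative bounds.

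There are three main limitations. The pointwise results concern the population law, and we give finite-sample guarantees only for events. Evaluating (4) can be expensive when the policy and the event have no structure. Finally, Theorem 6 concerns the full trajectory, and we do not have an equally explicit identified set for the regression on a general statistic.

## Appendix

### A Preliminary results

We use two standard facts about a Borel subset of a product of standard Borel spaces. Its projection is universally measurable, and it has a universally measurable selection over that projection (Kechris, 1995, Theorems 21.10 and 18.1). Expectations are taken under completed measures.

A *completion* $c$ assigns a value in $\mathcal X_t$ to each node $a_{1:t}$ with $t\ge1$. Given $O$, let $h^c(a)$ be the history along $a$ that uses the recorded values on the observed path and the values of $c$ elsewhere. For every $c$ we have $\sum_a w(h^c(a))=1$.

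**Lemma A.1.** *For bounded $F$,*

$$D[F]=\inf_c\sum_{a\ne A_{1:T}}w(h^c(a))F(h^c(a)).$$

*This is a universally measurable function of $O$. For each $\varepsilon>0$, some Borel choice $c(O)$ attains the infimum within $\varepsilon$ almost surely.*

*Proof.* Distinct subtrees involve disjoint coordinates of $c$, so their contributions can be minimised separately. By backward induction, $v_t(h)$ is the infimum, over all values strictly below the node of $h$, of the sum of $F$ over descendant leaves weighted by $\prod_{s>t}\pi_s$. Now group the sequences $a\ne A_{1:T}$ by the time and action of their first departure from $A_{1:T}$. This gives (4).

The sum being minimised is a Borel function $J(O,c)$. Each set $\{D[F]<u\}$ is therefore the projection of a Borel set. Choose a Borel $D'$ equal to $D[F]$ almost surely, and select from $\{J<D'+\varepsilon\}$. Modifying the selection on a null set makes it Borel. ∎

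**Lemma A.2.** *With the infimum and supremum taken over compatible models,*

$$\inf\mathbb E[\mathbf 1_C(Z^\pi)(Y^\pi-q)]=\mathbb EL_q(C),\qquad \sup\mathbb P(Z^\pi\in C)=\mu(C)+\mathbb EU(C).$$

*Proof.* Separate the term $a=A_{1:T}$ in (2). By (3), every other term of positive weight has $Y(a)\ge y_{\rm lo}(H_T(a))$ almost surely. Lemma A.1 then shows that the infimum is at least $\mathbb EL_q(C)$.

Conversely, draw $O$ from its law, fill in the observations using an $\varepsilon$-optimal completion, and set $Y(a)=y_{\rm lo}(H_T(a))$ for $a\ne A_{1:T}$. The recorded outcome obeys the envelopes on $\{W>0\}$, because the true model satisfies (3). So the constructed model is compatible, and it comes within $\varepsilon$ of $\mathbb EL_q(C)$. The second identity follows in the same way with $F=-\mathbf 1_C\circ\phi$. ∎

Fix a countable family of sets that separates the points of $\mathcal Z$. Let $\mathcal P_n$ be the finite partition generated by its first $n$ members, with $\mathcal P_0=\{\mathcal Z\}$.

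**Lemma A.3.** *Let $\Sigma$ be a nonempty family of finitely supported signed measures on $\mathcal Z$ with uniformly bounded total variation. Put $L(C)=\inf_{\sigma\in\Sigma}\sigma(C)$. Then $L(\{z\})\le0$ for all but finitely many $z$, and*

$$\sum_{B\in\mathcal P_n}L(B\cap C)\ \downarrow\ \sum_{z\in C}L(\{z\})\qquad\text{as }n\to\infty.$$

*Proof.* Fix $\sigma_0\in\Sigma$ with support $E_0$. For $z\notin E_0$ we have $L(\{z\})\le\sigma_0(\{z\})=0$. The right side is thus the infimum of $\sum_{z\in E}L(\{z\})$ over finite $E$ with $E_0\cap C\subseteq E\subseteq C$.

Since $L$ is superadditive, the left side decreases in $n$. For every $\sigma$,

$$\sigma(B\cap C)=\sum_{z\in B\cap C}\sigma(\{z\})\ge\sum_{z\in B\cap C}L(\{z\}).$$

So the left side is always at least the right side.

For the reverse inequality, fix $E$ as above and $\varepsilon>0$. For each $z\in E$, choose $\sigma_z$ with $\sigma_z(\{z\})\le L(\{z\})+\varepsilon$. For large $n$, the partition $\mathcal P_n$ separates the finitely many points in $E$ and in the supports of these measures. The cell $B$ containing $z\in E$ then satisfies

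$$L(B\cap C)\le\sigma_z(B\cap C)=\sigma_z(\{z\})\le L(\{z\})+\varepsilon.$$

Each cell that misses $E$ satisfies $L(B\cap C)\le\sigma_0(B\cap C)=0$. The limit is therefore at most $\sum_{z\in E}L(\{z\})+|E|\varepsilon$. Let $\varepsilon\downarrow0$ and then take the infimum over $E$. ∎

By Lemma A.1, $L_q(C)=\inf_c\sigma_c(C)$, where

$$\sigma_c=W(Y-q)\delta_Z+\sum_{a\ne A_{1:T}}w(h^c(a))\big(y_{\rm lo}(h^c(a))-q\big)\delta_{\phi(h^c(a))}. \tag{10}$$

Almost surely, these measures have total variation bounded by a deterministic constant. Lemma A.3 therefore shows that the sum in (7) is well defined and measurable. Monotone convergence gives

$$\mathbb EL_q(C)\ \ge\ \sum_{B\in\mathcal P_n}\mathbb EL_q(B\cap C)\ \downarrow\ \Lambda_q(C). \tag{11}$$

Likewise $U(C)=\sup_c\rho_c(C)$, where $\rho_c=\sum_{a\ne A_{1:T}}w(h^c(a))\delta_{\phi(h^c(a))}$. Applying Lemma A.3 to the measures $-\rho_c$ shows that the sum in (5) is measurable. It is countably additive in $C$, so $M$ is a measure.

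Each $\rho_c$ is nonnegative and finitely supported. Hence $U(C)=0$ if and only if $U(\{z\})=0$ for all $z\in C$. With Lemma A.2, this gives

$$M(C)=0\iff\mathbb P(Z^\pi\in C)=0\text{ in every compatible model.} \tag{12}$$

**Lemma A.4.** *There is a set $S$ on which $M$ is σ-finite, such that every $C\subseteq S^c$ with $M(C)<\infty$ has $\mu(C)=0$. For any such $S$, put $r=d\mu/dM\in[0,1]$ on $S$ and $r=0$ elsewhere. Then, for bounded $b\ge0$ and any $g$, the following are equivalent:*

- *(a) $g\le br$ $M$-almost everywhere;*
- *(b) $qM(C)\le\int_C b\,d\mu$ for all $q>0$ and all $C\subseteq\{g>q\}$.*

*In particular, $r$ is the largest function described in Section 3.1.*

*Proof.* The sets on which $M$ is σ-finite are closed under countable unions. Since $\mu$ is finite, one of them has maximal $\mu$-measure, and it serves as $S$. For any such $S$,

$$\int_C br\,dM=\int_{C\cap S}b\,d\mu\le\int_C b\,d\mu,$$

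with equality if $M(C)<\infty$. So (a) implies (b).

Assume (b), and take $C=\{g>q>br\}$ for a rational $q>0$. Then $M(C)<\infty$ by (b), so $qM(C)\le\int_C br\,dM$. As $br<q$ on $C$, this forces $M(C)=0$. Taking the union over $q$ gives (a).

Finally, any $g\ge0$ with $\int_Cg\,dM\le\mu(C)$ for all $C$ satisfies (b) with $b=1$. Hence $g\le r$ $M$-almost everywhere. ∎

### B Proof of Theorem 4 and Proposition 5

Fix $q$ and $S$. We claim that the following are equivalent:

- (i) In every compatible model, $\mathbb E[Y^\pi\mid Z^\pi]\ge q$ almost surely on $\{Z^\pi\in S\}$.
- (ii) $\mathbb EL_q(C)\ge0$ for every $C\subseteq S$.
- (iii) $S$ is $q$-positive.

In a given model, the inequality in (i) holds exactly when $\mathbb E[\mathbf 1_C(Z^\pi)(Y^\pi-q)]\ge0$ for every $C\subseteq S$. So (i) and (ii) are equivalent by Lemma A.2. The limit in (11) shows that (ii) implies (iii), and the inequality in (11) gives the converse.

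A function $g$ is permissible exactly when (i) holds with $S=\{g>q\}$ for every $q$, and rational $q$ suffice for the "if" direction. This proves the first assertion of Theorem 4.

By (i), the $q$-positive sets are closed under countable unions, so $S_q$ exists. Property (i) for the countably many sets $S_q$ shows that $g^\lambda$ is permissible. If $g$ is permissible, then $S_q\cup\{g>q\}$ is $q$-positive. Maximality gives $\lambda(\{g>q\}\setminus S_q)=0$ for every rational $q$. Thus $g\le g^\lambda$ $\lambda$-almost everywhere.

For Proposition 5, the infimum is over a nonempty class by (12). Lemma A.2 shows that $\mathbb EL_q(C)\ge0$ if and only if $q\le Q_{\rm lo}(C)$. ∎

### C Proof of Theorem 1

Part 3 is (12), and part 1 follows from part 2. By symmetry, it suffices to prove part 2 for lower bounds.

Subtract $y_{\rm lo}(\phi(H_T(a)))$ from each $Y(a)$. This subtracts $y_{\rm lo}$ from $m$, from $g_{\rm lo}$ and from each permissible bound, and leaves $\mu$, $M$ and $r$ unchanged. We may thus assume $y_{\rm lo}=0$, so that $m\ge0$ and $g_{\rm lo}=rm$.

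For $q\le0$, the measures (10) are nonnegative, so every set is $q$-positive. For $q>0$, positive homogeneity of $D$ gives

$$L_q(\{z\})=W\mathbf 1\{Z=z\}(Y-q)-qU(\{z\}).$$

Summing over $z\in C$ and taking expectations,

$$\Lambda_q(C)=\int_C m\,d\mu-qM(C).$$

By Theorem 4, $g$ is permissible exactly when condition (b) of Lemma A.4 holds with $b=m$. This is equivalent to $g\le rm$ $M$-almost everywhere. ∎

### D Proof of Theorem 2 and Corollary 3

A completion can produce $h$ along an unobserved action sequence exactly when $h$ agrees with the record up to some time $t-1$ and takes a different action at time $t$. Therefore

$$U(\{h\})=w(h)\sum_{t=1}^T\mathbf 1\{H_{t-1}=h_{t-1},\ A_t\ne a_t\}.$$

Split according to the value of $a_t$ and condition on $H_{t-1}$. This gives $M=\mu+\sum_t\nu_t$, where

$$\nu_t(C)=\mathbb E\sum_{h\in C:\ h_{t-1}=H_{t-1}}w(h)(1-e_t(h)). \tag{13}$$

The sums involved are universally measurable, because their strict superlevel sets are countable unions of projections of Borel sets of finite tuples.

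Let $\Pi_t(\cdot\mid h_{t-1})$ be the conditional law of $H_T$ obtained by composing the kernels $e_s$ and $K_s$ for $s\ge t$. It gives mass $\tau_t(h)$ to each extension $h$ of $h_{t-1}$. Let $r_*$ denote the right side of (6), and put $S=\{r_*>0\}$. We check that $S$ has the two properties in Lemma A.4.

First let $C\subseteq S$. On $S$, the factor $1-e_t$ vanishes wherever $\tau_t$ does, so only atoms of $\Pi_t$ contribute to (13). Hence

$$\nu_t(C)=\mathbb E\int_C w\,\frac{1-e_t}{\tau_t}\,d\Pi_t(\cdot\mid H_{t-1})=\int_C\frac{1-e_t}{\tau_t}\,d\mu .$$

Thus $dM=r_*^{-1}d\mu$ on $S$. It follows that $M$ is σ-finite on $S$, and that $d\mu/dM=r_*$ there.

Next let $C\subseteq S^c$ with $M(C)<\infty$. Then $C=\bigcup_tC_t$, where $C_t=C\cap\{e_t<1,\ \tau_t=0\}$. Since $\nu_t(C_t)<\infty$, the corresponding sum in (13) is almost surely finite. So, almost surely, $H_{t-1}$ has only countably many extensions in $C_t\cap\{w>0\}$. Each of them has $\Pi_t$-mass zero. This gives $\mu(C_t)=0$ for all $t$, and so $\mu(C)=0$. Lemma A.4 now proves Theorem 2.

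For Corollary 3, the following hold for almost every $x_0$: we have $e_1(a_1\mid x_0)<1$, and $\Pi_1(\cdot\mid x_0)$ has an atomless marginal. Every history $h$ that begins with such an $x_0$ and with $a_1$ therefore has $e_1(h)<1$ and $\tau_1(h)=0$. The law of $X_0$ is the same in all compatible models, so $r_*(H^\pi)=0$ almost surely in each of them. Parts 2 and 3 of Theorem 1 give the conclusion. ∎

### E Proof of Theorem 6 and Corollary 7

Let $P_t$ be the law of $H_t$. Since $w$ is a function of the history, (2) shows that $\mathbb E[Y^\pi\mid H^\pi]=g(H^\pi)$ is equivalent to

$$\mathbb E\sum_a\mathbf 1_C(H_T(a))\big(Y(a)-g(H_T(a))\big)=0\quad\text{for all }C\subseteq\{w>0\}. \tag{14}$$

**Necessity.** Take a compatible model satisfying (14). Define the finite measures

$$G_t=\sum_{a_{1:t}}\mathrm{Law}[H_t(a_{1:t})].$$

Then $P_t\le G_t$. Let $p_t=dP_t/dG_t\in[0,1]$, so that $p_0=1$ and $p_t>0$ $P_t$-almost everywhere.

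In (14), the term $a=A_{1:T}$ contributes $\int_C(m-g)\,dP_T$. By (3), the remaining terms contribute $\int_C(\bar y-g)\,d(G_T-P_T)$ for some function $\bar y$ between the envelopes. Therefore

$$p_T(m-g)=(1-p_T)(g-\bar y)\quad G_T\text{-almost everywhere on }\{w>0\}.$$

Where $m>g$, use $\bar y\ge y_{\rm lo}$, and where $m<g$, use $\bar y\le y_{\rm up}$. In both cases we get $\kappa_g\le(1-p_T)/p_T$. So $V_T\le1/p_T$ $P_T$-almost everywhere.

For $B\subseteq\{p_{t-1}>0\}$ and $a\in\mathcal A_t$,

$$\int_{B\times\{a\}\times\mathcal X_t}\frac{dP_t}{p_t}\le G_t(B\times\{a\}\times\mathcal X_t)=G_{t-1}(B)=\int_B\frac{dP_{t-1}}{p_{t-1}} .$$

Hence, for $P_{t-1}$-almost every $h$,

$$e_t(a\mid h)\int\frac{K_t(dx\mid h,a)}{p_t(h,a,x)}\le\frac1{p_{t-1}(h)}.$$

Also $1\le1/p_{t-1}$. Backward induction in (9) gives $V_t\le1/p_t$ $P_t$-almost everywhere for every $t$. In particular, $V_0(X_0)=1$ almost surely.

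**Sufficiency.** Suppose $V_0(X_0)=1$ almost surely. By (9), $\mathbb EV_t(H_t)\le|\mathcal A_t|\,\mathbb EV_{t-1}(H_{t-1})$, so each $V_t$ is finite $P_t$-almost everywhere. Define

$$J_t(dx\mid h,a)=\frac{e_t(a\mid h)\,\big(V_t(h,a,x)-1\big)}{V_{t-1}(h)-e_t(a\mid h)}\,K_t(dx\mid h,a),$$

with $J_t=0$ if the denominator is zero or infinite. By (9), the integral of the numerator against $K_t$ is at most the denominator. So $J_t$ is a sub-probability kernel.

Draw $O$ from its law, and fill in the nodes off the observed path level by level, using fresh randomness. Some of these nodes will be *marked*, while nodes on the observed path never are. Call an off-path node *eligible* if its parent is marked or lies on the observed path.

At an eligible node with parent history $h$ and last action $a$, mark the node and give it a value in $dx$ with probability $J_t(dx\mid h,a)$. With the remaining probability, leave it unmarked. Give every unmarked off-path node a fixed default value.

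We claim that

$$\sum_{a_{1:t}}\mathbb P\big(H_t(a_{1:t})\in dh,\ a_{1:t}\text{ is marked}\big)=(V_t(h)-1)\,P_t(dh). \tag{15}$$

For $t=0$, both sides vanish. Assume (15) at $t-1$, and fix $a\in\mathcal A_t$. The parent histories of the eligible nodes ending in $a$ have total measure

$$(V_{t-1}-1)P_{t-1}+\big(1-e_t(a\mid\cdot)\big)P_{t-1}=\big(V_{t-1}-e_t(a\mid\cdot)\big)P_{t-1}.$$

Composing this with $J_t$ gives (15) at $t$.

It remains to assign the unobserved outcomes. At a marked leaf with history $h$, use $y_*(h)=y_{\rm lo}(h)$ if $m(h)>g(h)$, and $y_*(h)=y_{\rm up}(h)$ otherwise. At every other off-path leaf, use $g(h)$. The resulting model is compatible. By (15), the left side of (14) equals

$$\int_C\big[(m-g)+\kappa_g(y_*-g)\big]\,dP_T .$$

By (8), the integrand vanishes wherever $\kappa_g$ is finite, and this is $P_T$-almost everywhere. This proves Theorem 6.

For Corollary 7, the function $g_q$ is $\ell$-Lipschitz, takes values in $[0,1]$, and has $g_q(h^*)=q$. This gives sufficiency. Conversely, any $g$ as in the corollary satisfies $g\le q+\ell\,d(\cdot,h^*)$. Thus $g\le g_q$ wherever $g_q<m$, while $\kappa_{g_q}=0$ elsewhere. It follows that $\kappa_{g_q}\le\kappa_g$. Since (9) is monotone and $V_0\ge1$, the condition for $g$ implies the condition for $g_q$. ∎

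### F Proof of Proposition 8

We use three facts, all immediate from (10). The quantity $L_q(C)$ is nonincreasing in $q$. It vanishes on discarded records. For $q\in[0,1]$, it lies in $[-q,1-q]$.

Suppose the twin is correct. If it reaches $C$ with probability zero, then $\hat n=0$ and the test does not reject. Otherwise, Lemma A.2 gives

$$\mathbb EL_{\widehat Q}(C)\le\mathbb E[\mathbf 1_C(Z^\pi)(Y^\pi-\widehat Q)]=0.$$

So $L_{\widehat Q}(C)$ has nonpositive mean on retained records. By monotonicity, rejection implies that $\hat q<\widehat Q$ or $\bar L_{\widehat Q}>c_n$. Apply Hoeffding's inequality conditionally on $\hat n$ for the first event, and conditionally on $n$ for the second. Each has probability at most $\alpha/2$. The two samples need not be independent of one another.

For the second assertion, choose $q$ with $\widehat Q<q<Q_{\rm lo}(C)$. Every compatible model has $\mathbb P(Z^\pi\in C)\ge\mu(C)$, so Lemma A.2 gives

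$$\mathbb EL_q(C)\ge(Q_{\rm lo}(C)-q)\,\mu(C)>0.$$

By the law of large numbers, with probability tending to one we have $\hat q<q$ and $\bar L_q>c_n$. The test then rejects.

Finally, for a fixed action sequence and a product event, the retained records are those with $X_{0:N}(A_{1:N})\in B_{0:N}$. On each of them, $L_q(C)\ge Y_{\rm lo}-q$ for all $q\ge0$, where $Y_{\rm lo}$ is formed with the constant $0$. The earlier test rejects only if the average of $Y_{\rm lo}$ over these records exceeds $\hat q+c_n$. In that case $\bar L_{\hat q}>c_n$. ∎

## References

Alvarez, A. and Ferrando, S. E. (2026). Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397.

Beresteanu, A., Molchanov, I. and Molinari, F. (2011). Sharp identification regions in models with convex moment predictions. *Econometrica* 79, 1785–1821.

Cornish, R., Taufiq, M. F., Doucet, A. and Holmes, C. (2026). Causal falsification of digital twins. arXiv:2301.07210, revised version.

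Daley, D. J. and Vere-Jones, D. (2008). *An Introduction to the Theory of Point Processes*, Volume II, second edition. Springer.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science* 13, 492–498.

Fankhauser, M. and Peled, G. J. (2026). Sharp identification for regressions with interval-observed and missing covariates. arXiv:2611.03345.

Federer, H. (1969). *Geometric Measure Theory*. Springer.

Honavar, V. G., Zhang, N. and Liu, Z. (2026). Bounding causal effects under minimal assumptions: a tutorial. arXiv:2612.23766.

Horowitz, J. L. and Manski, C. F. (1998). Censoring of outcomes and regressors due to survey nonresponse: identification and estimation using weights and imputations. *Journal of Econometrics* 84, 37–58.

Iyengar, G. N. (2005). Robust dynamic programming. *Mathematics of Operations Research* 30, 257–280.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

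Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80, 319–323.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7, 1393–1512.

Robins, J. M. (1989). The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In *Health Service Research Methodology: A Focus on AIDS*, 113–159.

Tan, Z. (2023). Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725.

Taufiq, M. F. (2025). *Uncertainty Quantification and Causal Considerations for Off-Policy Decision Making*. DPhil thesis, University of Oxford. arXiv:2502.06011.

Zhang, J. and Bareinboim, E. (2019). Near-optimal reinforcement learning in dynamic treatment regimes. *Advances in Neural Information Processing Systems* 32.
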